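# Optimal Learning Rates for Gradient Methods with Nonconvex Objectives in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lei and Tang bounded the population gradient of multi-pass stochastic gradient descent (SGD) for smooth nonconvex losses, at a rate that deteriorates with the dimension $d$. We determine how much of this deterioration is unavoidable. Consider all algorithms that evaluate the losses and gradients of $n$ training examples polynomially many times, with arbitrary reuse. For smooth Lipschitz losses, the smallest population gradient norm they can guarantee is, up to logarithmic factors,

$$n^{-1/2}+\big(\min\{d,n\}/n^2\big)^{1/3}.$$

Our main contribution is the lower bound. It shows that the dimension starts to matter at $d\approx\sqrt n$. From $d\approx n$ onwards, no polynomial number of passes improves on one pass with variance reduction. The hard loss traces the examples that an algorithm has used, with only polylogarithmically many coordinates per traced example.

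**Index Terms**—Learning Rates, Nonconvex Optimization, Data Reuse, Lower Bounds, Fingerprinting

## 1 Introduction

Gradient methods usually visit each training example many times. Further passes reduce the empirical gradient, but they also make the model depend more strongly on the sample. Lei and Tang [1] analyzed this trade-off for SGD with smooth nonconvex losses. By combining early stopping with uniform convergence of gradients, they obtained a population gradient norm of order $(d/n)^{1/4}$, up to logarithmic factors. They also asked what variance reduction and momentum would give.

Behind these questions lies a more basic one. Given $n$ examples in dimension $d$, what is the best rate of *any* gradient method, when it may reuse the data as it likes? Uniform convergence gives errors of order $\sqrt{d/n}$ [3, 4], and one pass with variance reduction gives $n^{-1/3}$ [5, 6]. The lower bounds in [7, 8] count oracle calls rather than examples, so they say little about a method that makes $n^{10}$ calls on $n$ examples. To our knowledge, the best published lower bound for all such methods is, up to logarithms, the parametric rate $n^{-1/2}$ [9, 10]. It does not involve the dimension.

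We close this gap for all $n$ and $d$. Our lower bound covers SGD with any step sizes, momentum, variance reduction, injected noise and stopping rule. Its dependence on the number of gradient evaluations is only polylogarithmic. We match it by combining known ideas from adaptive data analysis and private optimization.

Section 2 formulates the problem, and Section 3 states the rates. Section 4 discusses related work, and Section 5 concludes. The Supplemental Material contains the proofs.

## 2 Problem Formulation

Let $\rho$ be a probability measure on $\mathcal Z$, let $f:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ be a loss, and let $F(w)=\mathbb E_{z\sim\rho}f(w;z)$. The training set $S=(z_1,\ldots,z_n)$ is drawn independently from $\rho$. A model $\hat w$ is judged by $\|\nabla F(\hat w)\|$, where $\|\cdot\|$ is the Euclidean norm.

### 2.1 Assumptions

**Assumption 1.** For every $z$, the function $f(\cdot;z)$ is $1$-Lipschitz, has a $1$-Lipschitz gradient, and satisfies $f(0;z)\le1$.

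This implies Assumptions 1–3 of [1], so our lower bound holds in their setting.

### 2.2 Structure of algorithms

A *$Q$-query algorithm* receives $S$ and makes at most $Q$ adaptive queries $(w,i)\in\mathbb R^d\times[n]$. Each query returns $f(w;z_i)$ and $\nabla f(w;z_i)$. The algorithm then outputs any $\hat w\in\mathbb R^d$. It has no other access to $f$. Its randomness, memory and computation are unrestricted, and its queries need not lie in the span of earlier gradients.

## 3 Learning Rates

Write

$$\varepsilon(n,d)=n^{-1/2}+\big(\min\{d,n\}/n^2\big)^{1/3}.$$

### 3.1 A lower bound for all gradient methods

**Theorem 1.** *There is a universal constant $C$ with the following property. For all $n\ge2$, $d\ge1$, $Q\ge1$ and every $Q$-query algorithm, there are a distribution $\rho$ and a loss satisfying Assumption 1 such that, with probability at least $1/3$,*

$$\|\nabla F(\hat w)\|\ \ge\ \frac{\varepsilon(n,d)}{(C\log(nQ))^{C}}.$$

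### 3.2 A matching upper bound

**Theorem 2.** *There is an $n^2$-query algorithm, using polynomially many arithmetic operations, such that under Assumption 1*

$$\mathbb E\|\nabla F(\hat w)\|=O\big(\varepsilon(n,d)\log n\big).$$

**Remark 1.** For $n^2\le Q\le n^{O(1)}$, the theorems give three regimes, up to logarithmic factors.

| Dimension | Optimal gradient norm |
|---|---|
| $d\le\sqrt n$ | $n^{-1/2}$ |
| $\sqrt n\le d\le n$ | $d^{1/3}n^{-2/3}$ |
| $d\ge n$ | $n^{-1/3}$ |

Equivalently, an $\epsilon$-stationary point takes $\epsilon^{-2}+\min\{\sqrt d\,\epsilon^{-3/2},\epsilon^{-3}\}$ examples, up to logarithmic factors. The same holds for quasi-polynomial $Q$.

**Remark 2.** For smooth Lipschitz convex losses, the rate $n^{-1/2}$ is attainable up to logarithms in every dimension [9, 10]. Nonconvexity therefore has a polynomial cost in examples precisely when $d$ is polynomially larger than $\sqrt n$.

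**Remark 3.** Theorem 1 is proved in the query model. It does not cover a learner that is given a formula for the loss or can inspect it everywhere.

### 3.3 Sketch of the proof

We ignore logarithms and take $\sqrt n\le d\le n$. Only about $d$ of the $n$ examples are informative. To reach a stationary point, the algorithm must succeed in most of $P$ successive rounds. Each round asks for a vector correlated with a new unknown mean, which takes about $b=d/P$ informative examples. A fingerprinting score records how much each example has been used, and an example with a large score loses its signal. The sample is exhausted before the rounds are completed. The resulting loss has population gradient at least $1/P$ wherever the algorithm can go, and it satisfies Assumption 1 when $P\approx(n^2/d)^{1/3}$.

Three obstacles have to be overcome.

*Memory.* Storing all the answers would take $Pd$ coordinates. We store only the current scores, hidden in a random codeword.

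*Continuity.* A smooth loss cannot round a vector answer to a discrete one. We round it to an edge of a lattice, by a smooth map whose failure set is hard to find.

*Repetition.* The algorithm can replay a round with different answers, so the loss must never check an answer against the unknown mean. Checks are instead made by each example on its own data, at all dyadic time scales. A periodic clock variable ensures that failing a check does not create a stationary point.

## 4 Discussions

**Computational errors.** With fresh examples, SGD attains the rate $n^{-1/4}$ [2] and variance reduction attains $n^{-1/3}$ [5, 6]. Arjevani et al. [7] proved matching lower bounds on the number of queries in high dimension. Chen et al. [8] allow saved examples to be revisited, but still count queries. Theorem 1 instead bounds the number of examples, at a prescribed dimension.

**Statistical errors.** Uniform convergence of gradients [1, 3, 4] controls all models simultaneously, and does not give the optimal dependence on $d$. Overfitting results for multi-pass SGD, such as [11], concern particular algorithms.

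**Private optimization.** The expression $(\sqrt d/n)^{2/3}$ is the rate of private variance reduction for the *empirical* gradient [10, 12]. Arora et al. [10] gave an informal argument that it is a barrier for methods based on private gradients. Lowy et al. [13] improved it under a diameter bound by using the exponential mechanism. Theorem 1 imposes no privacy requirement.

**Adaptive data analysis.** Our tracing argument descends from fingerprinting attacks [14–16]. In the interactive attacks [14, 15], the adversary remembers the interaction and cannot be rewound. Here the adversary is one fixed smooth function on $\mathbb R^d$. Gribelyuk et al. [17] showed that reweighting a privately used sample answers adaptive queries accurately. Theorem 2 combines a vector version of their idea with [6, 12], and we do not regard it as the main contribution.

**Geometric constructions.** Hiding the zero of a planar vector field at the end of a path is due to Hirsch et al. [18]. Recursive use of planar instances appears in [19], and codes for Euclidean fixed-point problems appear in [20]. Periodic hard instances for stationarity appear in [21], and random embeddings of manifolds in [22]. We prove the versions that we need.

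## 5 Conclusions

We determined, up to logarithmic factors, the optimal learning rate of gradient methods for smooth Lipschitz nonconvex losses as a function of both sample size and dimension. Our logarithmic factors are large and have not been optimized. It remains open whether a learner with unrestricted access to the loss can do better in the intermediate regime.

---

# Supplemental Material

Sections I and II develop the tools, Section III constructs the hard loss, and Sections IV and V prove the two theorems.

**Parameters.** Let $\ell=\lceil C_0\log(nQ)\rceil$ for a sufficiently large universal constant $C_0$, and let $d_0=\min\{d,n\}/\ell^{40}$. Until the last paragraph of Section IV we assume $d_0\ge\sqrt n$. Let $P=2^L$ be the largest power of two not exceeding $(n^2/d_0)^{1/3}$, and put

$$b=d_0/P,\qquad k=\lceil \ell^{32}Pb\rceil,\qquad p=d_0/(\ell^2n),\qquad K=2^\ell.$$

Then $1\le b\le P^2$, $\ell\le P\le k\le n$, and $\sqrt b/p\le3\ell^2P$.

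**Notation.** The symbol $O$ hides universal constants, and $\widetilde O$ hides fixed powers of $\ell$. A quantity is *negligible* if it is at most $n^{O(1)}/K$. In Sections I–IV a bar denotes the average over $z\in[k]$. The $C^2$ norm of a map bounds its values and the operator norms of its first two derivatives. Fix a smooth nondecreasing $\sigma$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Let $\psi(s)=\min\{1,\max\{0,s\}\}$.

## I From Programs to Losses

A *program* has $O(\ell)$ vector-valued registers, each with a *scale* in $[1,P]$. A configuration $x$ assigns a vector of norm at most $12$ to every register. Step $i\in[I]$ overwrites one register, whose scale is denoted by $R_i$. We require $P\le\sum_iR_i=\widetilde O(P)$.

Three functions are attached to each time $i$. All three vanish for $i=0$.

- A *defect* $\mathcal B_i(x)\ge0$, with $C^2$ norm $O(1)$.
- A *common potential* $\mathcal U_i(x)$, with $C^2$ norm $\widetilde O(P)$.
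- An *individual potential* $\mathcal V_i(x;z)$, $z\in[k]$, which is a sum of $O(\ell)$ terms. Each term has a *size* $R\in[1,P]$. It reads only registers of scale at least $R/2$, has $C^2$ norm $\widetilde O(R+\sqrt b)$, and is at least $-\widetilde O(\sqrt b)$. Its average over $z$ has absolute value $\widetilde O(R)$.

Step $i$ adds or removes $O(1)$ terms, each of size at most $R_i$. The functions at time $i-1$ do not read the register overwritten at step $i$. There are two kinds of steps.

- An *assignment* writes $T_i(x)$. The map $T_i$ reads only other registers and is defined on $\{\mathcal B_{i-1}<1\}$. There it has $C^2$ norm $O(1)$ and satisfies $\|T_i\|\le4$.
- A *minimization* keeps $\mathcal B$ and $\mathcal U$ unchanged and adds to $\mathcal V$ a term that is convex in the overwritten register.

Fix constants $C_1,C_2\ge1$. Call $x$ *regular for step $i$* if either $\mathcal B_{i-1}(x)\ge1$ or

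$$\mathcal B_i(x')\le\mathcal B_{i-1}(x),\qquad(\mathcal U_i+\bar{\mathcal V}_i)(x')\le(\mathcal U_{i-1}+\bar{\mathcal V}_{i-1})(x)+C_1R_i.\tag{I.1}$$

Here $x'$ results from writing $T_i(x)$ or, for a minimization, some vector of norm at most $4$. Call $x$ *regular for the exit* if either $\mathcal B_I(x)\ge1$ or $(\mathcal U_I+\bar{\mathcal V}_I)(x)\ge C_2\ell\sum_iR_i$.

**Lemma I.1.** *Let $C_2$ be sufficiently large in terms of $C_1$. A program defines functions $U(w)$ and $V(w;z)$, with one more coordinate than all registers together, such that:*

*(a) $U(0)=V(0;z)=0$. The gradient, Hessian and negative part of $U$ are bounded by $\widetilde O(P)$. Those of $V(\cdot;z)$ are bounded by $\widetilde O(\sqrt b)$.*

*(b) By a fixed rule, each $w$ specifies a configuration $x$ and either a step $i$ or the exit. The values and gradients of $U$ and $V(\cdot;z)$ at $w$ are determined by the values and first derivatives at $x$ of $T_i$ and of $\mathcal B,\mathcal U,\mathcal V(\cdot;z)$ at times $i-1,i$ (time $I$ for the exit).*

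*(c) If $\|\nabla(U+\bar V)(w)\|\le1$, then all registers of $x$ have norm at most $8$, and $x$ is not regular for the specified step or exit.*

*Proof.* **Removing defects.** Put $\kappa_i=\sigma(2\mathcal B_i)$ and

$$E_i=\mathcal V_i+(1-\kappa_i)\mathcal U_i+\kappa_i\Theta_i.$$

Using the a priori bounds above, choose constants $\Theta_i=\widetilde O(P)$ such that

$$\Theta_{i-1}-\Theta_i\ge\sup|\bar{\mathcal V}_i-\bar{\mathcal V}_{i-1}|,\qquad \Theta_I\ge\max_j\sup|\mathcal U_j|+\sup|\bar{\mathcal V}_I|+C_2\ell\sum_jR_j.$$

Replace $T_i$ by $(1-\sigma(\mathcal B_{i-1}))T_i$, extended by zero. This changes it only where $\kappa_{i-1}=1$.

For regular $x$ we have $\kappa_i(x')\le\kappa:=\kappa_{i-1}(x)$. Therefore

$$\bar E_i(x')\le(1-\kappa)(\mathcal U_i+\bar{\mathcal V}_i)(x')+\kappa\big(\bar{\mathcal V}_i(x')+\Theta_i\big)\le\bar E_{i-1}(x)+C_1R_i.\tag{I.2}$$

Regularity for the exit similarly gives $\bar E_I(x)\ge C_2\ell\sum_iR_i$.

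**The clock.** Suppose step $i$ overwrites $x_r$. For a minimization, let $Z=E_i-E_{i-1}$. For an assignment, let $Z=\Lambda\|x_r-T_i(x)\|^2$, where $\Lambda=\widetilde O(P)$ bounds the $C^2$ norms of all $\bar E_j$. Follow $E_{i-1}$ by the functions

$$E_{i-1}+2^{-j}Z,\qquad j=2\ell,2\ell-1,\ldots,0.$$

For an assignment, follow these by $E_i+Z$ and $E_i$.

Give each consecutive pair an interval of length $R_i$ on a clock axis starting at $0$. Append an exit interval of length $P$, leading from $E_I$ to the constant $C_3\Omega$. Here $\Omega\le5\ell\sum_iR_i$ is the total length, and $C_3=(C_1+12)\sup\sigma'+2$. We take $C_2\ge5C_3$.

On an interval $[s_0,s_0+R]$ leading from $E$ to $E'$, define

$$\mathcal E(x,s)=(1-\vartheta)E+\vartheta E'-C_3s,\qquad\vartheta=\sigma((s-s_0)/R).$$

This extends to a $C^2$ function with period $\Omega$ in $s$.

Let $w$ consist of $s$ and one block $w_r$ per register. For a register of scale $R$, obtain $x_r$ from $w_r/R$ by a smooth radial map that is the identity up to radius $8$ and has range within radius $12$. Add the confinement term $\Lambda'R\,\varphi(\|w_r\|/R)$. Here $\varphi$ is smooth and convex, vanishes on $[0,4]$, and has slope $1$ beyond $8$. The constant $\Lambda'=\widetilde O(P)$ exceeds by $2$ the bound on the gradient of $\bar{\mathcal E}$ in $w$.

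Let $V$ collect the terms coming from the $\mathcal V_i$, and let $U$ collect the rest. Differentiating a term of size $R$ in a register or in the clock contributes a factor $O(1/R)$. This proves (a), and (b) is immediate.

**No regular point is stationary.** Suppose $\|\nabla(U+\bar V)(w)\|\le1$. Confinement forces every rescaled block to have norm at most $8$. The confinement gradient points outwards, so for a register of scale $R$,

$$\langle\nabla_{x_r}\bar{\mathcal E},\,x_r-y\rangle\le R\|x_r-y\|\qquad\text{whenever }\|y\|\le4.\tag{I.3}$$

Suppose also that $x$ is regular. We show that $\bar E'(x)-\bar E(x)\le(C_1+12)R$ on the current interval. This gives $\partial_s\bar{\mathcal E}\le-2$, a contradiction.

On the first interval of a step, the difference is $2^{-2\ell}\bar Z\le1$.

On a doubling interval, the difference is $2^{-j}\bar Z(x)$, and $Z$ has a weight $a\in[2^{-j},1]$ in $\mathcal E$. The function $\bar Z$ is convex in $x_r$, and $\bar Z(x')\le C_1R$. Hence (I.3) gives $a\bar Z(x)\le(C_1+12)R$, which suffices.

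On the interval from $E_{i-1}+Z$ to $E_i+Z$, put $\Delta=\|x_r-T_i(x)\|$. Taylor's inequality and (I.3) give

$$\vartheta\big(\bar E_i(x)-\bar E_i(x')\big)\le R\Delta-\Lambda\Delta^2.$$

If $\Delta>R/\Lambda$, this forces $\bar E_i(x)<\bar E_i(x')$. Otherwise the Lipschitz bound gives $\bar E_i(x)\le\bar E_i(x')+R$. In both cases (I.2) gives the required bound.

On the remaining intervals, including the exit, the difference is nonpositive. □

## II Amplification and Rounding

The first lemma lets a program carry out a very sensitive map through a short sequence of assignments.

**Lemma II.1.** *Let $m,J\ge1$ and $\rho_j=14-2^{1-j}$. For some $m'=O(mJ)$, there is a smooth $\phi:\mathbb R^m\to\mathbb R^{m'}$ with $\|\phi\|\le2$ and $C^2$ norm $O(1)$ on the ball of radius $20\cdot2^J$. For $0\le j\le J$ there are also maps $\Pi_j:\mathbb R^{m'}\to\mathbb R^m$ and $B'_j:\mathbb R^{m'}\to[0,1]$, of $C^2$ norm $O(1)$ and with $\|\Pi_j\|\le16$, such that:*

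*(a) If $\|y\|\le\rho_j$, then $\Pi_j(\phi(2^jy))=y$ and $B'_j(\phi(2^jy))=0$.*

*(b) On $\{B'_j<1\}$ we have $\|\Pi_j\|\le\rho_{j+1}$, and the first two derivatives of $\Pi_j$ are $O(2^{-j})$.*

*Proof.* Let $\Phi$ be the feature map of the kernel $e^{-\|a-a'\|^2/2}$. Its values and its first derivatives in unit directions have norm $1$. Its derivatives up to order four have norm $O(1)$.

Over the ball of radius $\varrho=20\cdot2^J$, let $\mathcal T$ collect its values, their differences, and its derivatives of order at most three in unit directions. This bounded set has covering numbers at most $(O(\varrho)/\epsilon)^{O(m)}$. By Dudley's integral, its Gaussian complexity is $O(\sqrt{mJ})$. Since $\mathcal T$ is compact, we may project $\Phi$ to a finite-dimensional space with arbitrarily small error on $\mathcal T$.

For a standard Gaussian matrix $G$ with $m'$ rows, the matrix deviation inequality [23, Theorem 9.1.1] bounds $\mathbb E\sup_{\tau\in\mathcal T}\big|\|G\tau\|-\sqrt{m'}\|\tau\|\big|$ by a constant times the Gaussian complexity. Thus some $\phi=G\Phi/\sqrt{m'}$ preserves all norms in $\mathcal T$ up to any prescribed additive constant. Its first three derivatives are $O(1)$, and $\|D\phi(a)e\|\ge\|e\|/2$. Moreover,

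$$\|\phi(a)-\phi(a')\|\ge c\min\{1,\|a-a'\|\}.$$

This follows from Taylor's theorem at small distances and from the kernel at larger ones.

Let $Y$ be within $3\delta$ of $\phi(a_0)$, where $\|a_0\|\le\varrho-1$ and $\delta$ is a small constant. Every minimizer of $\|Y-\phi(a)\|^2$ over the ball lies within $6\delta/c$ of $a_0$. The objective is uniformly strongly convex there. So the minimizer $a(Y)$ is unique, and its first two derivatives are $O(1)$ by the implicit function theorem. Put

$$e_j(Y)=\delta^{-2}\|Y-\phi(a(Y))\|^2+\big(\|a(Y)\|-2^j\rho_j\big)_+^3.$$

Set $B'_j=\sigma(e_j)$ and $\Pi_j=(1-\sigma(e_j/3))2^{-j}a(Y)$, extended by $1$ and $0$, respectively. Both claims follow. □

**Lemma II.2.** *There is a random smooth map $H:\mathbb R^{k+1}\to\mathbb R^{k+1}$, whose first two derivatives are at most $2^{O(\ell^2)}$, such that:*

*(a) If $y_1$ is within $0.1$ of an integer, then $H(y)_1$ is that integer. The other coordinates of $H(y)$ are the same for all such $y_1$.*

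*(b) Suppose $H$ and its Jacobian are evaluated at $Q+1$ adaptively chosen points. With probability at least $0.99$, every returned $H(y)$ has at most one noninteger coordinate and satisfies $\lfloor y_i\rfloor\le H(y)_i\le\lceil y_i\rceil$ for all $i$.*

*Proof.* **A planar map.** Let $Q'=k(Q+1)$ and $\eta=10^{-4}/Q'$. Place $Q'+1$ equally spaced knots in $(0,0.1]$, with independent uniform heights in $[0,0.1]$. Let $h$ interpolate these heights using $\sigma$, with $h=0$ on $(-\infty,0]$ and $h$ constant after the last knot. For $y=y_1+iy_2\in\mathbb C$, put

$$\Psi_0(y)=0.3\Big[(1-\beta)e^{-2\pi i\,\sigma((y_2-h(y_1))/\eta)}+\beta\Big],\qquad\beta=\sigma(10y_1-1).$$

Outside the strip $0\le y_2-h(y_1)\le\eta$, this equals $0.3$. Its modulus is $0.3$ except in the part of the strip where $0.1<y_1<0.2$, which we call the hole.

On the annulus $0.3\le|y|\le0.4$, the map $\Psi_0$ does not depend on the heights and has winding number one. Hence $\Psi_0(y)/y$ has a smooth logarithm there. Define $\Psi=\Psi_0$ inside the annulus, $\Psi(y)=y$ outside it, and $\Psi(y)=y(\Psi_0(y)/y)^{1-\sigma(10|y|-3)}$ on it.

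For $s\in[0,1]^2$, let $G(s)=\sigma(o+\Psi(s-o))$, where $o=(\frac12,\frac12)$ and $\sigma$ acts coordinatewise. Within $0.1$ of the boundary, $G(s)=\sigma(s)$. Off the hole we have $|\Psi|\ge0.3$, so at least one coordinate of $G(s)$ is $0$ or $1$.

Consider $Q'$ adaptive evaluations of $G$ and its Jacobian. After the $j$-th point is chosen, reveal the $j$-th height, and answer as if there were no strip to the right of that knot. The position of the strip there is a convex combination of two heights that are independent of the point. The answer is therefore wrong with probability at most $20\eta$. So with probability at least $0.99$, all answers are correct and no point lies in the hole.

**Recursion.** Extend $\Delta=G-\sigma$ periodically to $\mathbb R^2$, and let $\sigma_{\mathbb Z}(s)=\lfloor s\rfloor+\sigma(s-\lfloor s\rfloor)$. On one coordinate, let $H$ be the identity. Otherwise, split the coordinates into two nearly equal groups, apply the construction to each group, and then apply

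$$y_i\mapsto\sigma_{\mathbb Z}(y_i)+\sum_{j}\Delta_1(y_i,y_j),\qquad y_j\mapsto\sigma_{\mathbb Z}(y_j)+\sum_{i}\Delta_2(y_i,y_j).$$

Here $i$ ranges over the first group and $j$ over the second.

The map $\Delta$ vanishes when either argument is within $0.1$ of an integer, which gives (a). If each group has at most one noninteger coordinate, the last operation evaluates $G$ at most once. Off the hole, it leaves at most one noninteger coordinate and stays in the same lattice cell. There are $k$ such operations per evaluation, which gives (b). Finally, there are $O(\ell)$ layers, each with derivatives at most $2^{O(\ell)}$. □

## III The Hard Loss

### III.1 Rounds and states

Number the vertices of the complete binary tree with $P$ leaves in post-order, and call them *rounds*. Round $t$ has height $h_t$ and scale $R_t=2^{h_t}$. Note that $R_{t-1}\ge R_t/2$.

The *stack* $\Sigma_t$ consists of the rounds $r\le t$ that have no parent among $1,\ldots,t$. A leaf round pushes itself onto the stack. An internal round, called a *merge*, replaces its children $t'<t''=t-1$ by itself.

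We call the elements of $[k]$ *types*. A *state* of round $t\ge1$ consists of three parts.

- A *name* in $[K]$.
- A *public record*. This is a vector $v\in K^{-1}\mathbb Z^k$ with $\|v\|\le15$, together with probability vectors $\pi_0,\ldots,\pi_{t-1}$ on $[K]$. Each $\pi_r$ has at most two nonzero entries, both multiples of $1/K$.
- For each type $z$, a *record* $(D_r,m_r,g_r)_{r\in\Sigma_t}$. These numbers are the score, alarm and progress of block $r$. They satisfy $|D_r|\le100\sqrt bR_r$, $m_r\in[0,2]$ and $g_r\in[0,R_r]$. Also $D_r,g_r\in K^{-h_r-1}\mathbb Z$ and $m_r\in K^{-L-1}\mathbb Z$.

Round $0$ has one state, with empty records. The total number of states is $\exp(O(k\ell^3))$.

Write $D=\sum_{r\in\Sigma_t}D_r$ for the total score. For a state $a$ of round $t$, let $\pi_t(a)$ be the point mass at its name. For weights $\lambda$ on states, write $\pi_r[\lambda]=\sum_a\lambda_a\pi_r(a)$. Two states of round $t$ are *adjacent* if $\|\pi_{t-1}-\pi'_{t-1}\|_1\le2/K$ and $\|v-v'\|_1\le1/K$. Fix an order on states that refines the order of their names.

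Independently for every state $a$ and type $z$, draw

$$\mu_a\sim N(0,I_k/k),\qquad\xi_{a,z}\sim N(0,bI_k/k).$$

Put

$$\zeta_{a,z}=\theta_{a,z}\mu_a+\xi_{a,z},\qquad\theta_{a,z}=\psi\big(4-2\max_rm_r\big).$$

The alarms here are those of type $z$ at $a$, and an empty maximum is $0$. Call $a$ *exceptional* if $\|\mu_a\|>2$ or the matrix $(\xi_{a,z})_z$ has operator norm above $3\sqrt b$. At an exceptional state, reset all $\zeta_{a,z}$ to zero. We write $\mu_\lambda=\sum_a\lambda_a\mu_a$, and likewise $\xi_{\lambda,z}$ and $\zeta_{\lambda,z}$.

A *label* for round $t$ is a pair $(\lambda,v)$. Here $v$ is as above, and $\lambda$ is a probability vector on at most two states of round $t-1$, with entries in $K^{-1}\mathbb Z$. Its *predecessor* is the first state of largest weight.

The state $\operatorname{next}(\lambda,v)$ has a uniform name, drawn independently for each label. It stores $v$ and $\pi_{t-1}[\lambda]$. It inherits from its predecessor the earlier $\pi_r$ and the entries that remain on the stack. Its new stack entry is defined as follows.

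At a leaf, with $D$ the predecessor's total score,

$$D_t=\sum_a\lambda_a\big(\langle v,\zeta_{a,z}\rangle-\theta_{a,z}\big)\ \text{ rounded to }K^{-1}\mathbb Z,\qquad m_t=\min\{2,|D+D_t|\},\qquad g_t=1.\tag{III.1}$$

At a merge, with $\alpha=\psi(1-2v_1)$ and $\beta=2\psi(2-2v_1)$,

$$D_t=\alpha(D_{t'}+D_{t''}),\qquad m_t=\min\{\beta,\max(m_{t'},m_{t''})\},\qquad g_t=\alpha(g_{t'}+g_{t''}).\tag{III.2}$$

Thus $v_1=0$ keeps the block and $v_1=1$ discards it. We will use repeatedly that $\alpha>0$ implies $\beta=2$.

### III.2 Charges

Let $\gamma=1/(2L+2)$. For a record, define

$$\omega_t=1-\psi\Big(\gamma^{-1}\max_{r\in\Sigma_t\setminus\{t\}}m_r-2L-1\Big).$$

This can already be computed in round $t-1$. It equals $1$ if all the alarms involved are at most $1-\gamma$. It vanishes exactly when one of them is at least $1$.

The *charge* of type $z$ at a state $a$ of round $t$ is

$$A(a,z)=\ell^5\omega_t\big[2R_t\,\psi(m_t/\gamma-2h_t)+R_t-g_t\big].$$

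From a record of round $t-1$ we also define a *target*:

$$\tau_t=\begin{cases}2\psi((1-D)/2)&\text{at a leaf},\\ \psi\big(\max(m_{t'},m_{t''})/\gamma-2h_t+1\big)&\text{at a merge}.\end{cases}$$

### III.3 Codewords

Give each state an independent uniform unit vector $c_a\in\mathbb R^q$, where $q$ is a sufficiently large constant times $k\ell^3$. With probability at least $0.99$, the codewords are *separated*: all pairwise inner products have absolute value at most $10^{-6}$. In that case, a vector of norm at most $16$ has inner product at least $1/13$ with only $O(1)$ codewords.

For a vector $x$, let $\chi_a=\sigma(2\langle x,c_a\rangle)$, $\chi'_a=\sigma(4\langle x,c_a\rangle)$ and $\chi=\sum_a\chi_a$. With all sums over states of round $t$, put

$$\lambda^t_a(x)=\frac{\chi_a}{\chi+1-\sigma(2\chi)},$$

$$B^t(x)=1-\sigma(\chi)+\sum_{a,a'\text{ not adjacent}}\chi'_a\chi'_{a'}+\sum_{a,a',a''\text{ distinct}}\chi'_a\chi'_{a'}\chi'_{a''}.$$

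For separated codewords, these maps have $C^2$ norm $O(1)$ on $\|x\|\le16$. If $B^t(x)<1$, then $\lambda^t(x)$ is a probability vector on one state or on two adjacent states. If $x$ lies on the segment between the codewords of two adjacent states, then $B^t(x)=0$ and $\lambda^t(x)$ is supported on these states.

We now define the transition $T^t(x,u)$ on $\{B^{t-1}(x)<1\}$. Suppose $\lambda=\lambda^{t-1}(x)$ is supported on $a<a'$. Apply Lemma II.2 to form $y=H(K\lambda_{a'},Ku)$. Associate with a lattice point $(j,\mathbf j)\in\mathbb Z\times\mathbb Z^k$ the codeword of

$$\operatorname{next}\big((1-j/K)\mathbf 1_a+(j/K)\mathbf 1_{a'},\ \mathbf j/K\big),$$

or zero if this pair is not a label. Let $T^t(x,u)$ be the interpolation of these vectors at $y$, using the product partition of unity generated by $\sigma(s+1)-\sigma(s)$.

By Lemma II.2(a), the result does not depend on the second state when its weight is below $0.1/K$. So $T^t$ is well defined and smooth also where $\lambda$ is a point mass. Its $C^2$ norm is at most $2^J$ for some $J=O(\ell^2)$.

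When $y$ satisfies Lemma II.2(b) and $\|u\|\le14$, the vector $T^t(x,u)$ lies between the codewords of two adjacent (possibly equal) states. Their labels are negligibly far from $(\lambda,u)$, and the Jacobian of $T^t$ involves no other codewords of round $t$.

### III.4 The program

The codeword of round $t$ is held in a register $X_t$ of scale $R_t$. We treat $X_0$ as a constant, equal to the codeword of the initial state. Define

$$\mathcal V^t=\sum_{r\in\Sigma_t}\sum_a\lambda^r_a(X_r)A(a,z),\qquad \mathcal U^t(x)=\ell^{11}P\sum_{r\in\Sigma_t}\big\|\pi_r[\lambda^r(X_r)]-\pi_r[\lambda^t(x)]\big\|^2.$$

After round $t$, the defect and the two potentials are $B^t(X_t)$, $\mathcal U^t(X_t)$ and $\mathcal V^t$.

Let $\lambda=\lambda^{t-1}(x)$, and take $\omega_t,\tau_t$ from the record of $z$ at $a$. Put

$$W^t(x,u;z)=\ell^{13}R_t\sum_a\lambda_a\omega_t\cdot\begin{cases}\|\lambda\|^2\|u\|^2-2\tau_t\langle u,\zeta_{\lambda,z}\rangle+\tau_t^2&\text{at a leaf},\\(u_1-\tau_t)^2&\text{at a merge}.\end{cases}$$

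Round $t$ consists of the following steps, all at scale $R_t$. They use Lemma II.1 with $m=q+k$.

1. Perform a minimization on a register $u\in\mathbb R^k$, adding the term $W^t(X_{t-1},u;z)$.
2. Assign $Y_0=\phi(X_{t-1},u)$, and then $Y_j=\phi(2^j\Pi_{j-1}(Y_{j-1}))$ for $j=1,\ldots,J$. After $Y_j$ is written, put $(x,u)=\Pi_j(Y_j)$. The defect and the two potentials are then
$$B^{t-1}(x)+B'_j(Y_j),\qquad\mathcal U^{t-1}(x),\qquad\mathcal V^{t-1}+W^t(x,u;z).$$
3. Assign $X_t=T^t(\Pi_J(Y_J))$.

Five registers per height suffice: two for the $X_t$, one for $u$, and two used alternately for the $Y_j$. Their total dimension is $O(k\ell^6)$, which is less than $d$. We pad with unused coordinates.

For separated codewords, this is a program in the sense of Section I. Lemma II.1(b) bounds the derivatives of the assignments. The bounds on $W^t$ follow from $\|\zeta_{a,z}\|\le5\sqrt b$ and from the estimate

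$$\frac1k\sum_z|\langle u,\xi_{a,z}\rangle|\le3\|u\|\sqrt{b/k},\tag{III.3}$$

which holds at every nonexceptional state. The scales of all steps sum to $O(P\ell^3)$.

Let $U,V$ be given by Lemma I.1. Take $\mathcal Z=\{0\}\cup[k]$, with $\rho(0)=1-p$ and $\rho(z)=p/k$ for $z\in[k]$. Put $V(\cdot;0)=0$ and

$$f(w;z)=1+\big(U(w)+p^{-1}V(w;z)\big)/M.\tag{III.4}$$

Since $\sqrt b/p=\widetilde O(P)$, some deterministic $M=\widetilde O(P)$ makes Assumption 1 hold whenever the codewords are separated. The population risk is $F=1+(U+\bar V)/M$.

## IV Proof of Theorem 1

### IV.1 Simulating the oracle

Treat the output as a last query. Call a type *seen* if it occurs in $S$, and let $N$ be the number of seen types.

The simulation maintains a set of *created* states, initially just the state of round $0$. It answers a query by the formulas of Section III, with two changes. The sums defining $\lambda^t$ and $B^t$ run only over created states, and data at exceptional states are not reset.

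Whenever an evaluation of $T^t$ needs a new label, the simulation creates its state with a fresh name, codeword, mean and noises. It stops if a name repeats or the conclusion of Lemma II.2(b) fails. At most $2Q+3$ states are created.

The *view* consists of:

- $S$, $H$ and the algorithm's randomness;
- the names, labels, public records and codewords of created states;
- the records and vectors $\zeta_{a,z}$ of seen types at created states.

By Lemma I.1(b), the view available at any time determines all answers so far.

The simulation and the true run can be coupled to agree unless one of the following events occurs.

- *A name repeats.* This has probability $O(Q^2/K)$. Until it happens, every new label gives a new state, whose random variables have not been examined.
- *Lemma II.2(b) fails.* This has probability at most $0.01$.
- *A created state is exceptional.* This has probability $O(Qe^{-ck})$, by Gaussian norm bounds.
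- *A decoded vector has inner product at least $1/13$ with the codeword of a state not yet created.* Each query decodes $O(\ell)$ vectors of norm at most $16$, and these are independent of such codewords. The probability is at most $O(Q\ell)\exp(O(k\ell^3)-cq)$.

Thus, with probability at least $0.95$, none of these events occurs and the codewords are separated. We work on this event. At the output point, every state that receives positive decoded weight has then been created.

The *history* of a created state is the sequence of labels of that state and its successive predecessors.

**Lemma IV.1.** *Adjacent created states have equal or adjacent predecessors. Their histories and records differ negligibly.*

*Proof.* Names are distinct, so their labels satisfy $\|\lambda-\lambda'\|_1\le2/K$. The predecessor for $\lambda$ therefore lies in the support of $\lambda'$, which consists of adjacent states. Induction handles the earlier rounds.

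Up to rounding, the leaf scores (III.1) are $O(\sqrt b)$-Lipschitz in the label, and $\alpha,\beta$ are $O(1)$-Lipschitz. Every score or progress entry is a sum of at most $P$ leaf values, each multiplied by at most $L$ factors $\alpha\in[0,1]$. Alarms are formed by maxima and minima from absolute total scores and the $\beta$'s. The claim follows. □

### IV.2 Concentration

Along a history, define two auxiliary records by the same recursions, changing only the leaf scores.

- The *ideal record*, marked by $*$, uses $D_t^*=\langle v,\mu_\lambda\rangle-1$.
- The *shadow record* of type $z$, marked by $\circ$, uses the rounded value of $\langle v,\mu_\lambda+\xi_{\lambda,z}\rangle-1$.

Lemma IV.1 applies to both. Write $A^*(a)$ for the charge of the ideal record. Write $W^*(\lambda,u)$ for $W^t$ computed from ideal records, with $\mu_\lambda$ in place of $\zeta_{\lambda,z}$.

For a seen type, $\theta_{a,z}$ is determined by the view before $\zeta_{a,z}$ is drawn. Hence the likelihood of the view factorizes over created states. Conditionally on the final view, the noises of unseen types keep their original independent laws, and

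$$\mu_a\sim N\Big(\hat\mu_a,\frac{b}{k(N_a+b)}I_k\Big),\qquad N_a=\sum_{z\text{ seen}}\theta_{a,z}^2,\qquad (N_a+b)\hat\mu_a=\sum_{z\text{ seen}}\theta_{a,z}\zeta_{a,z}.\tag{IV.1}$$

**Lemma IV.2.** *With probability at least $0.95$ in the simulation, $N\le Pb/\ell$ and the following hold for all created states.*

*(a) $\big|\|\mu_\lambda\|^2-\|\lambda\|^2\big|\le\ell^{-15}$ for every probability vector $\lambda$ on two created states.*

*(b) $|D^\circ-D^*|\le\ell^{-15}$ for every unseen type.*

*(c) $(N_a+b)|\langle v,\mu_a-\hat\mu_a\rangle|\le b/10$ for the vector $v$ of every created label.*

*Proof.* The bound on $N$ is Markov's inequality, since $np=Pb/\ell^2$. Part (a) is concentration of Gaussian norms and inner products.

Given the view, all labels are fixed. Up to negligible rounding, $D^\circ-D^*$ is then a centered Gaussian of variance at most $225Pb/k\le225\ell^{-32}$. By (IV.1), the variable inside (c) is a centered Gaussian of variance at most $225b(N+b)/k\le450b\ell^{-32}$. Gaussian tail bounds and a union bound over $O(Q^2k)$ variables prove (b) and (c). □

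From now on we also work on the event of Lemma IV.2.

**Lemma IV.3.** *For a created state $a$ of round $t$, we have $|\bar A(a)-A^*(a)|\le R_t$. If $B^{t-1}(x)<1$, the vector $\lambda=\lambda^{t-1}(x)$ is supported on created states, and $\|u\|\le16$, then $|\bar W^t(x,u)-W^*(\lambda,u)|\le R_t$.*

*Proof.* Fix a type, and let $r$ be a stack entry such that all entries below it have $m^\circ<1$. We claim that $\min(m_r,1)=\min(m_r^\circ,1)$, and that $D_r=D_r^\circ$ if $m_r^\circ<1$. We argue by induction on the round.

At a leaf, all lower entries agree with their shadows. By Lemma IV.1, $\theta=1$ at both states in the label, so the new entries agree.

At a merge, either $m_{t'}^\circ\ge1$, or the induction hypothesis applies to both children. In either case $\min\{1,\max(m_{t'},m_{t''})\}$ agrees with its shadow, which gives the first assertion. If $m_t^\circ<1$, then either both children agree with their shadows, or $\beta<1$ and hence $\alpha=0$. This gives the second assertion.

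It follows that $\omega_t=\omega_t^\circ$. When this weight is positive, the charge and the target agree with their shadows, and at a leaf $\zeta_{\lambda,z}=\mu_\lambda+\xi_{\lambda,z}$.

For unseen types, Lemma IV.2(b) shows that shadow alarms and total scores are within $\ell^{-15}$ of the ideal ones. Charges and $W^t$ depend on these with Lipschitz constant $O(\ell^{13}R_t/\gamma)=O(\ell^{14}R_t)$, apart from the noise term. The noise term is bounded by (III.3). Seen types form a fraction at most $\ell^{-33}$ of all types. Both errors are therefore $O(R_t/\ell)$. □

### IV.3 Tracing the sample

**Lemma IV.4.** *Every created state of the last round has $A^*\ge\ell^5P/2$.*

*Proof.* At the root, $\omega=1$. If the ideal alarm is at least $1$, the claim is immediate. Assume it is below $1$. We must show that the progress $g$ is at most $P/2$.

For a leaf $r$ of the history, let $\kappa_r$ be the product of the factors $\alpha$ over the merges above it. Then $g=\sum_r\kappa_r$. Call $r$ *kept* if $\kappa_r>0$. Fix either the ideal record or the record of a type. Let $D_r$ be its score at leaf $r$, and let $D^{(r)}$ be its total score just after that leaf. We use two observations.

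First, all merges above a kept leaf $r$ have $\beta=2$. These are the only merges that later involve entries of $\Sigma_r$. So from round $r$ onwards, the largest alarm is at least its value just before $r$, and at least $\min\{2,|D^{(r)}|\}$.

Second,

$$\Big|\sum_{r'\le r}\kappa_{r'}D_{r'}\Big|\le\max\{|D^{(r')}|:r'\le r\text{ kept}\}.\tag{IV.2}$$

To see this, follow the sequence of partial sums through the rounds. A leaf appends its total score. A merge contracts the part belonging to its block towards the sum preceding the block. If $\alpha=0$, it collapses that part onto the preceding sum.

*An upper bound.* Let $\theta_{r,z}$ be the weight of type $z$ at the predecessor in leaf $r$. Consider

$$\Xi=\sum_{z\text{ seen}}\ \sum_r\kappa_r\theta_{r,z}D_r(z).$$

By the first observation, $\theta_{r,z}$ is nonincreasing along kept leaves. If it is positive at a kept leaf, then all earlier kept totals have absolute value below $2$. Separate the last such leaf and apply summation by parts with (IV.2) to the others. The inner sum is then at most $2+\max_r|D_r(z)|$.

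Now $|D_r(z)|\le32+|\langle v_r,\xi_{\lambda_r,z}\rangle|$, and $\sum_z\langle v_r,\xi_{\lambda_r,z}\rangle^2\le45^2b$ for each $r$. The Cauchy–Schwarz inequality gives

$$\Xi\le34N+45\sqrt{NPb}.\tag{IV.3}$$

*A lower bound.* Let $N_r=\sum_{z\text{ seen}}\theta_{r,z}^2$. By Lemma IV.1 and (IV.1), up to a negligible error,

$$\sum_{z\text{ seen}}\theta_{r,z}D_r(z)=\sum_a\lambda_{r,a}\big[(N_a+b)\langle v_r,\hat\mu_a\rangle-N_a\big].$$

By Lemma IV.2(c), the left side is therefore at least $(N_r+b)D_r^*+3b/4$.

The ideal alarm at the root is below $1$. By both observations, the ideal partial sums in (IV.2) have absolute value at most $1$. Since $N_r+b$ is nonincreasing along kept leaves, summation by parts gives

$$\Xi\ge\tfrac34bg-(N+b).\tag{IV.4}$$

Combining (IV.3), (IV.4) and $N\le Pb/\ell$ yields $g=O(1+P/\sqrt\ell)\le P/2$. □

### IV.4 Regularity at the output

**Lemma IV.5.** *Let $\lambda$ be a probability vector on two adjacent or equal created states of round $t-1$.*

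*(a) $W^*(\lambda,u)=O(R_t)$ for some $u$ with $\|u\|\le4$.*

*(b) Let $e=\operatorname{next}(\lambda,v)$ be created. Then $A^*(e)\le A^*_{t'}+A^*_{t''}+W^*(\lambda,v)+O(R_t)$. Here $A_r^*$ is the ideal charge at round $r$ of the history of $e$. The first two terms are absent at a leaf.*

*Proof.* By Lemma IV.1, we may use the predecessor's ideal record for both states in $\lambda$. We drop the stars on its entries and write $\omega=\omega_t$, $\tau=\tau_t$.

*Leaves.* For (a), take $u=\tau\mu_\lambda/\|\lambda\|^2$ and apply Lemma IV.2(a).

For (b), we may assume $\omega>0$. All alarms on the stack are then below $1$. The two observations in Lemma IV.4, applied to the history so far, give $|D|\le1$. Hence $\tau=1-D$, and the new total score is $\langle v,\mu_\lambda\rangle-\tau$. Therefore

$$A^*(e)\le2\ell^5\gamma^{-1}\omega|\langle v,\mu_\lambda\rangle-\tau|\le1+\ell^{13}\omega(\langle v,\mu_\lambda\rangle-\tau)^2\le W^*(\lambda,v)+O(1).$$

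The last step uses the Cauchy–Schwarz inequality and Lemma IV.2(a).

*Merges.* For (a), take $u=(\tau,0,\ldots,0)$.

For (b), let $m=\max(m_{t'},m_{t''})$ and $h=h_t$. First evaluate the formula for the new charge at $v_1=\tau$.

If $m\le(2h-1)\gamma$, the block is kept and the new alarm term vanishes. Both children have weight $\omega$, and their missing progress adds up to $R_t-g_t$. So the new charge is at most $A^*_{t'}+A^*_{t''}$.

If $m>(2h-1)\gamma$, the new alarm term again vanishes, because either $m\le2h\gamma$ or the block is discarded. So the new charge is at most $\ell^5\omega R_t$. The first child whose alarm exceeds $(2h-1)\gamma$ has weight $\omega$. Its alarm term alone equals $\ell^5\omega R_t$, so the same inequality holds.

Finally, the new charge is $O(\ell^5\omega R_t/\gamma)$-Lipschitz in $v_1$. Moving from $\tau$ to $v_1$ therefore increases it by at most $R_t+\ell^{13}\omega R_t(v_1-\tau)^2$. □

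*Proof of Theorem 1.* Consider the configuration specified by the output, and suppose its registers have norm at most $8$. We show that it is regular for the specified step or exit, with a universal constant $C_1$. We may assume that the relevant defect is below $1$.

*Step 1* is regular by Lemmas IV.3 and IV.5(a).

*Step 2* preserves both potentials exactly and does not increase the defect, by Lemma II.1.

*Step 3.* Let $(x,u)=\Pi_J(Y_J)$ and $\lambda=\lambda^{t-1}(x)$. The assigned vector has defect zero. It decodes to adjacent created states whose labels are negligibly far from $(\lambda,u)$. Let $e$ be one of them.

The term of $\mathcal U^t$ with $r=t$ is zero. The terms for the other entries that remain on the stack change negligibly, by Lemma IV.1. The new average charge is at most $A^*(e)+2R_t$, by Lemma IV.3. The removed term $\bar W^t$ is at least $W^*(\lambda,u)-R_t$.

At a merge, the terms for $r\in\{t',t''\}$ are also removed. Let $\lambda'=\lambda^r(X_r)$. Let $\lambda''$ be the probability vector on created states of round $r$ whose names have distribution $\pi_r[\lambda]$. Both vectors have $O(1)$ nonzero entries, and charges are $O(\ell^5R_t)$. Since names are distinct, the removed terms for $r$ add up to

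$$\sum_a\lambda'_a\bar A(a)+\ell^{11}P\|\lambda'-\lambda''\|^2\ \ge\ \sum_a\lambda''_a\bar A(a)-R_t\ \ge\ A_r^*-3R_t.$$

The last inequality uses Lemmas IV.1 and IV.3. Lemma IV.5(b) now gives (I.1).

*The exit.* By Lemmas IV.3 and IV.4, the potential is at least $\ell^5P/2-P$. This exceeds the required value, which is $O(P\ell^4)$.

Lemma I.1(c) and (III.4) now give $\|\nabla F(\hat w)\|>1/M$. With probability at least $0.9$, this holds and the codewords are separated. By averaging, some fixed loss satisfying Assumption 1 has the same guarantee. Since $M=\widetilde O(P)$ and $P\le(n^2/d_0)^{1/3}$, the theorem follows when $d_0\ge\sqrt n$.

If $d_0<\sqrt n$, then $\varepsilon(n,d)\le2\ell^{14}n^{-1/2}$, and the classical two-point argument suffices. Let $f(w;z)$ be the Huber loss of $w_1-z/2$ with threshold $1$, where $z\in\{-1,1\}$ has mean $\pm c/\sqrt n$. No point has population gradient norm below $c/(2\sqrt n)$ under both distributions. For small $c$, the laws of the two samples are within $1/3$ in total variation. Hence every algorithm fails with probability at least $1/3$ under one of them. □

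## V Proof of Theorem 2

Let $J=\lceil\log_2n\rceil$ and $m=\lfloor n/J\rfloor$. We may assume $n$ is large. The next lemma is a vector version of the reweighting idea in [17].

**Lemma V.1.** *Given $n$ examples, one can answer $m$ adaptive queries $h_t:\mathcal Z\to\mathbb R^d$, $\|h_t\|\le1$, by vectors $\mathbb E_zh_t+e_t+\xi_t$ such that*

$$\frac1m\sum_t\mathbb E\|e_t\|^2=O(J/m).$$

*Here each $\xi_t\sim N(0,s_0^2I_d)$ is fresh noise, and $s_0^2=O(m^{-1}\log n)$.*

*Proof.* Take disjoint blocks $S_1,\ldots,S_J$ of size $m$. For a large constant $C$, put

$$s_j^2=2^jCm^{-1}\log n,\qquad\eta_j=48/(ms_j^2).$$

Maintain weight functions $\omega_{t,j}:\mathcal Z\to[0,2]$, initially equal to $1$. Let

$$g_{t,j}=\frac1m\sum_{z\in S_j}\omega_{t,j}(z)h_t(z).$$

Answer with $g_{t,1}+N(0,s_0^2I)$. For $j<J$, compute $y_{t,j}=g_{t,j}-g_{t,j+1}+N(0,s_j^2I)$. Let $\omega_{t+1,j}(z)$ be the projection of $\omega_{t,j}(z)-\eta_j\langle y_{t,j},h_t(z)\rangle$ onto $[0,2]$. The weights of block $J$ remain $1$. The transcript of answers and vectors $y_{t,j}$ determines all weights and queries.

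Fix an example $z$ in block $j$, and let $z'$ be an independent example. Let $\Upsilon$ be the likelihood ratio of the transcript when $z$ is replaced by $z'$. Under the law tilted by $\Upsilon$, the example $z$ is independent of the transcript and the other examples. Given the past transcript, the replacement moves $g_{t,j}$ by at most $4/m$. Iterating the Gaussian moment formula gives

$$\mathbb E\Upsilon^a\le e^{a(a-1)\eta_j/2}\qquad(a\ge1).$$

Taking $a=2$ and $a=(\log2)/\eta_j$, respectively, yields $\mathbb E(\Upsilon-1)^2\le2\eta_j$ and $m\,\mathbb E(\Upsilon-2)_+^2\le\eta_j$.

Put $e_{t,j}=g_{t,j}-\mathbb E_zh_t$ and

$$A_j=\sum_t\mathbb E\|e_{t,j}\|^2,\qquad B_j=\sum_t\mathbb E\|e_{t,j}-e_{t,j+1}\|^2.$$

For $j<J$, let $l_t=\langle y_{t,j},h_t(z)\rangle$. Apply the regret inequality for projected gradient descent with comparator $\min\{\Upsilon,2\}$, and bound the truncated part by Young's inequality. This gives

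$$\sum_tl_t\big(\omega_{t,j}(z)-\Upsilon\big)\le\frac{(\Upsilon-1)^2+m(\Upsilon-2)_+^2}{2\eta_j}+\eta_j\sum_tl_t^2.$$

By exchangeability within the block and the tilting property, the left side has expectation

$$\sum_t\mathbb E\langle y_{t,j},e_{t,j}\rangle=\tfrac12(A_j-A_{j+1}+B_j).$$

Also $\sum_t\mathbb El_t^2\le B_j+ms_j^2$. Since $\eta_j\le1/2$, we obtain $A_j\le A_{j+1}+99$.

For the last block, write $\tilde h=h_t(z)-\mathbb E_zh_t$ and $e'=e_{t,J}-\tilde h/m$. Tilting gives $\mathbb E[\Upsilon\langle e',\tilde h\rangle]=0$. Hence

$$\mathbb E\|e_{t,J}\|^2=\mathbb E\langle e_{t,J},\tilde h\rangle\le\frac4m+2\sqrt{2\eta_J}\Big(\sqrt{\mathbb E\|e_{t,J}\|^2}+\frac2m\Big).$$

As $\eta_J\le1/n$, this gives $A_J=O(1)$. Therefore $A_1=O(J)$. □

*Proof of Theorem 2.* We use normalized recursive momentum [6, 12]. Fix $\gamma\in(0,1)$ and set $w_0=w_1=v_0=0$. At time $t\le T$, ask the query

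$$h_t(z)=\frac{\nabla f(w_t;z)-(1-\gamma)\nabla f(w_{t-1};z)}{2\gamma}.$$

On receiving the answer $a_t$, set

$$v_t=(1-\gamma)v_{t-1}+2\gamma a_t,\qquad w_{t+1}=w_t-\gamma v_t/\|v_t\|,$$

with no move if $v_t=0$. Assumption 1 gives $\|h_t\|\le1$. Output a uniformly chosen iterate $\hat w\in\{w_1,\ldots,w_T\}$.

Suppose $a_t=\mathbb E_zh_t+e_t+\xi_t$, where $T^{-1}\sum_t\mathbb E\|e_t\|\le\alpha$ and the $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le s^2$. Then

$$v_t-\nabla F(w_t)=-(1-\gamma)^t\nabla F(0)+2\gamma\sum_{j\le t}(1-\gamma)^{t-j}(e_j+\xi_j).$$

Smoothness gives

$$F(w_{t+1})\le F(w_t)-\gamma\|\nabla F(w_t)\|+2\gamma\|v_t-\nabla F(w_t)\|+\gamma^2/2.$$

Summing over $t$, and using $F\ge0$ and $F(0)\le1$, yields

$$\mathbb E\|\nabla F(\hat w)\|\le\frac3{\gamma T}+\frac\gamma2+4\alpha+4s\sqrt\gamma.$$

If $d\ge n$, answer each query with one fresh example. Then $T=n$, $\alpha=0$ and $s=1$. The choice $\gamma=n^{-2/3}$ gives $O(n^{-1/3})$.

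If $d<n$, use Lemma V.1. Then $T=m$, $\alpha=O(n^{-1/2}\log n)$ and $s=O(\sqrt{d/n}\,\log n)$. The choice $\gamma=(n\max\{d,\sqrt n\})^{-1/3}$ gives $O(\varepsilon(n,d)\log n)$.

In both cases there are at most $n$ iterations, each using at most $n$ new gradient evaluations. □
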